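\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\interior}{int}

\title{Trust-Region Variance Reduction Minimizes\\ Large Convex Finite Sums in $\widetilde O(\sqrt d)$ Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize an average of $N$ bounded convex functions over a convex body in $\R^d$, with oracle access to one function at a time. Cutting-plane methods reach accuracy $\epsilon$ with $O(Nd\log(1/\epsilon))$ calls. We give a randomized trust-region method with variance reduction that uses $O(N\sqrt d\,\Lambda^3)+(d\Lambda)^{O(1)}$ calls, where $\Lambda=\log(Nd/\epsilon)$. It needs neither smoothness nor strong convexity. We also prove that, when $\epsilon\le 1/(Nd)$ and $d\ge 10^4\log(Nd)$, every randomized method needs $\Omega(N\sqrt{d/\log(Nd)})$ calls, even if it has access to Hessians. In this range, once $N$ exceeds a fixed power of $d\Lambda$, the optimal number of passes over the data is $\sqrt d$ up to powers of $\Lambda$.
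\end{abstract}

\section{Introduction}

This paper presents ETR-SVR, an entropic trust-region method with stochastic variance reduction. It minimizes an average of $N$ convex functions of $d$ variables over a convex body. Each function may vary by at most one on the body and is otherwise arbitrary. An oracle call returns a value or a subgradient of one function, and a \emph{pass} means $N$ calls.

Our starting point is the TR-SVR method of Zheng \cite{zheng}, which places the SVRG gradient estimator inside a trust-region iteration. Later experiments found this combination especially useful on ill-conditioned problems, while its proved complexity is that of plain SVRG \cite{fzl}. This raises a basic question: can variance reduction save passes when the conditioning is arbitrarily bad? For convex problems the benchmark is the cutting-plane method. It takes $O(d\log(1/\epsilon))$ passes whatever the conditioning, and it makes no use of the finite-sum structure.

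We show that, for large sums at high accuracy, the correct power of the dimension is $\sqrt d$. Write $\Lambda=\log(Nd/\epsilon)$.
\begin{itemize}
\item \textbf{Upper bound (Theorem~\ref{thm:upper}).} With probability $0.9$, ETR-SVR finds an $\epsilon$-minimizer using
\[
O(N\sqrt d\,\Lambda^3)+(d\Lambda)^{O(1)}
\]
oracle calls. Only $O(\log(d/\epsilon))$ passes need subgradients. The others use function values.
\item \textbf{Lower bound (Theorem~\ref{thm:lower}).} If $\epsilon\le1/(Nd)$ and $d\ge10^4\log(Nd)$, every randomized algorithm needs $\Omega(N\sqrt{d/\log(Nd)})$ calls. This holds even for smooth, strongly convex components and an oracle that returns derivatives of all orders.
\end{itemize}
The bounds match up to powers of $\Lambda$ when, in addition, $N$ is at least a fixed power of $d\Lambda$. That power is large and we have not optimized it. The results concern oracle complexity, and they leave the complexity for smaller $N$ open.

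The main idea is to choose the \emph{shape} of the trust region so that variance reduction is valid inside it. The linearization errors of a few sampled components define a convex region containing the minimizer. Our trust regions are covariance ellipsoids of log-concave distributions on this region. If a convex error is large anywhere in such an ellipsoid, it is large at a random point with constant probability. A few passes therefore identify every component that could spoil the SVRG estimator. These components are rare and are evaluated exactly, and the rest are sampled. The same ellipsoids are the local balls of a self-concordant barrier with parameter $d$, so about $\sqrt d$ trust-region steps suffice to reach a better snapshot.

\section{Literature Review}

For one bounded convex function, the center-of-gravity method uses $O(d\log(1/\epsilon))$ oracle calls, and the linear dependence on $d$ is necessary \cite{ny}; see \cite{lsw} for a fast cutting-plane method. Dong et al.\ \cite{dong} minimize a sum whose $i$th term depends on $d_i$ coordinates with $\widetilde O(\sum_i d_i)$ calls. For general components this is again $\widetilde O(Nd)$. For linear programs, Lee and Sidford \cite{ls} need only $\widetilde O(\sqrt d)$ interior-point iterations, which also saves communication in distributed settings \cite{ghadiri}. Those methods work with explicit linear constraints. To our knowledge, no earlier method for black-box convex components improves polynomially on $d$ passes while keeping a polylogarithmic dependence on $1/\epsilon$.

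SVRG \cite{jz} and its accelerated version \cite{katyusha} have complexities $\widetilde O(N+\kappa)$ and $\widetilde O(N+\sqrt{N\kappa})$ for smooth problems with condition number $\kappa$. The lower bounds of Woodworth and Srebro \cite{ws} match the latter, using dimensions larger than $N$. For smooth nonconvex sums, the setting of \cite{zheng,fzl}, the optimal dimension-free complexity of finding an $\epsilon$-stationary point is now known to be of order $N+\sqrt N\epsilon^{-2}$ \cite{peng}.

Our algorithm draws on several earlier ideas. Sampling constraints and treating their few violators explicitly is due to Clarkson \cite{clarkson}. Jambulapati et al.\ \cite{jlls} use log-concave samples to measure the importance of terms in a sum of norms. Carmon et al.\ \cite{ball} use one pass to prepare a stochastic method inside a small Euclidean ball. The entropic barrier is due to Bubeck and Eldan \cite{be}, with the sharp parameter due to Chewi \cite{chewi}. Its implementation by sampling appears in \cite{ah,bdk}. Path following with a nonsmooth objective is studied in \cite{tkc}, and accuracy certificates in \cite{nor}. Our contribution is to construct the barrier from sampled SVRG residuals and to show that its local balls can be screened in logarithmically many passes.

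The lower bound hides the links of a chain in random components, as in \cite{ball}. It covers them with a wall function, an idea introduced by Bubeck et al.\ \cite{wall} for parallel optimization. We use a different explicit wall, shared by all components, so that a component holding a future link cannot be recognized in advance.

\section{Algorithm}

\subsection{Problem Description}

Let $d\ge2$ and $0<\epsilon\le1/2$. Given a compact convex set $\X\subset\R^d$ with nonempty interior, we seek $x\in\X$ such that
\[
f(x)-\inf_{\X}f\le\epsilon,\qquad f=\frac1N\sum_{i=1}^N f_i .
\]
We write $g_i(x)$ for the subgradient returned by the oracle and $g=\frac1N\sum_i g_i$. The Euclidean norm is $\|\cdot\|$, its balls are $\B(x,r)$, and $[N]=\{1,\dots,N\}$.

By John's theorem, an affine change of variables gives $\B(0,1/d)\subset\X\subset\B(0,1)$. We use these coordinates and work in the slightly smaller body
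\[
\X_\epsilon=(1-\epsilon/2)\X,\qquad\text{and we put}\qquad G=2d/\epsilon .
\]

\subsection{Algorithm Description}

Outer iteration $k$ starts from a snapshot $\tilde x_k$. Its \emph{residuals} are the nonnegative convex functions
\[
r_i(y)=f_i(y)-f_i(\tilde x_k)-\ip{g_i(\tilde x_k)}{y-\tilde x_k}.
\]
A random list of indices $R_k$ and a threshold $\tau_k$ define the region
\begin{equation}\label{eq:region}
D_k=\{y\in\X_\epsilon:\ r_i(y)\le\tau_k\text{ for all }i\in R_k\}.
\end{equation}
For $\theta\in\R^d$, let $\pi_\theta$ be the distribution on $D_k$ with density proportional to $e^{\ip{\theta}{y}}$. Denote its mean by $\mu(\theta)$ and its covariance by $\Sigma(\theta)$.

Inner iteration $s$ has a current vector $\theta_{k,s}$. It estimates $\mu(\theta_{k,s})$ by $x_{k,s}$ and $\Sigma(\theta_{k,s})^{-1}$ by $H_{k,s}$. With $\rho=10^{-5}$, the trust region is
\[
E_{k,s}=\{y:\ (y-x_{k,s})^TH_{k,s}(y-x_{k,s})\le(4\rho)^2\}.
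\]
On this set we approximately minimize
\[
\beta_s f(y)+\ip{\theta_{k,s}}{y-x_{k,s}}+\tfrac12(y-x_{k,s})^TH_{k,s}(y-x_{k,s}),
\]
where the weight $\beta_s$ increases with $s$. The gradient of the quadratic part is
\[
\ell(y)=\theta_{k,s}+H_{k,s}(y-x_{k,s}).
\]
Given a set $J_{k,s}$ of flagged indices, we estimate $g(y)$ by
\begin{equation}\label{eq:est}
\bar g(y)=g(\tilde x_k)+\frac1N\sum_{i\in J_{k,s}}\big(g_i(y)-g_i(\tilde x_k)\big)
+\frac1b\sum_{i\in I}\mathbf 1_{\{i\notin J_{k,s}\}}\big(g_i(y)-g_i(\tilde x_k)\big).
\end{equation}
Here $I$ is a list of $b$ independent uniform indices, drawn afresh at every evaluation. The subproblem solver evaluates $V_t=\beta_s\bar g(y_t)+\ell(y_t)$ at points $y_t\in E_{k,s}$. It returns weights $\lambda_t\ge0$ with sum one such that
\begin{equation}\label{eq:cert}
A(w):=\sum_t\lambda_t\ip{V_t}{y_t-w}\le\rho^3\qquad\text{for all }w\in E_{k,s}.
\end{equation}

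The schedule is
\[
K=\Big\lceil\log_2\frac{2G}\epsilon\Big\rceil,\qquad
\delta=\frac1{100K},\qquad
\epsilon_k=2^{-k}G,\qquad
\beta_s=\frac{\rho}{2G}\Big(1+\frac{\rho}{8\sqrt d}\Big)^s .
\]
Thus $\epsilon_K\le\epsilon/2<\epsilon_k$ for $k<K$. Let $S_k$ be the first index with $\beta_{S_k}\ge30d^{3/2}/(\delta\epsilon_k)$. Every inner loop has at most $S=S_{K-1}+1=O(\sqrt d\,\Lambda)$ iterations. The remaining parameters are defined in the following order, with $c_0$ the absolute constant of Fact~\ref{fact:lc}:
\begin{align*}
P&=1+\Big\lceil2d(d+1)\log\frac{2(10G\beta_{S-1}+d)}{\rho^3}\Big\rceil,&
q&=\Big\lceil4\log\frac{NS}\delta\Big\rceil,\\
n&=\Big\lceil SPq\Big(d\log\frac{12G}\epsilon+\log\frac1\delta\Big)\Big\rceil,&
\tau_k&=\frac{n\epsilon_k}\delta,\\
b&=\Big\lceil\frac{3600\,SP}{\rho^4\delta}\Big(\frac{60d^{3/2}n}{\delta^2}\Big)^2\Big\rceil,&
M&=\Big\lceil\frac{(c_0+1)d^2S}{\rho^4\delta}\Big\rceil .
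\end{align*}
We have $q=O(\Lambda)$, and $P,n,b,M$ are all at most $(d\Lambda)^{O(1)}$.

\begin{algorithm}[ht]
\caption{ETR-SVR Algorithm}\label{alg}
\begin{algorithmic}[1]
\State Set $\tilde x_0=0$.
\For{$k=0,\dots,K-1$}
\State Query and store $f_i(\tilde x_k)$ and $g_i(\tilde x_k)$ for all $i\in[N]$.
\State Draw a list $R_k$ of $n$ independent uniform indices. Define $D_k$ by \eqref{eq:region} and set $\theta_{k,0}=0$.
\For{$s=0,\dots,S_k$}
\State Draw $M$ independent points from $\pi_{\theta_{k,s}}$.
\State Let $x_{k,s}$ be their mean and $H_{k,s}$ the inverse of their empirical covariance.
\State Draw $q$ further independent points from $\pi_{\theta_{k,s}}$ and evaluate every $f_i$ at each.
\State Let $J_{k,s}$ be the set of $i$ such that $r_i>3\tau_k$ at one or more of these $q$ points.
\State Obtain $(y_t,\lambda_t)_t$ satisfying \eqref{eq:cert} by $P$ ellipsoid steps, as in Lemma~\ref{lem:cert}.
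\State Set $\theta_{k,s+1}=\ell\big(\sum_t\lambda_ty_t\big)$.
\EndFor
\State Using the last subproblem, set $\tilde x_{k+1}=y_t$ with probability $\lambda_t$.
\EndFor
\State \textbf{Output:} $\tilde x_K$.
\end{algorithmic}
\end{algorithm}

If a step cannot be carried out, for example because an empirical covariance is singular, the algorithm stops and returns $0$. We analyze it first with exact samples from $\pi_\theta$. The error and cost of sampling are included in Theorem~\ref{thm:upper}.

\section{Assumptions}

\begin{assumption}\label{ass:f}
Each $f_i:\X\to\R$ is convex and satisfies $\sup_\X f_i-\inf_\X f_i\le1$.
\end{assumption}

\begin{assumption}\label{ass:o}
The body $\X$ is known. For any $i\in[N]$ and $x\in\interior\X$, a value call returns $f_i(x)$ and a subgradient call returns $g_i(x)$, where $g_i$ is a fixed measurable selection of $\partial f_i$. Only these calls are counted.
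\end{assumption}

Every $x\in\X_\epsilon$ satisfies $\B(x,\epsilon/(2d))\subset\X$. By Assumption~\ref{ass:f}, all subgradients of $f_i$ and $f$ on $\X_\epsilon$ therefore have norm at most $G$. Fix a minimizer $x^*$ of $f$ on $\X_\epsilon$. Convexity gives $f((1-\epsilon/2)x)\le f(x)+\epsilon/2$ for $x\in\X$, so
\begin{equation}\label{eq:shrink}
f(x^*)\le\inf_\X f+\epsilon/2 .
\end{equation}

We use three known results. Recall that linear images of log-concave distributions are log-concave.

\begin{fact}[{\cite[Section 5]{lv07}}]\label{fact:lc}
A real log-concave random variable $Z$ with mean zero and variance one has density at most $1$. It satisfies $\Pr[Z\ge0]\ge1/e$ and $\E Z^4\le c_0$, where $c_0$ is an absolute constant.
\end{fact}

\begin{fact}[\cite{lv06,kv}]\label{fact:sample}
Let $D\subset\B(0,1)$ be a convex body containing a known ball of radius $r$. Given $\theta$ and $0<\xi<1$, one can sample within total variation distance $\xi$ of the density proportional to $e^{\ip\theta y}$ on $D$. The number of membership tests for $D$ is polynomial in $d$, $1/\xi$ and $\log((2+\|\theta\|)/r)$.
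\end{fact}

For a convex body $D$, let $\Phi$ be the convex conjugate of $\theta\mapsto\log\int_De^{\ip\theta y}dy$. This is the \emph{entropic barrier} of $D$. Write $\|h\|_x=(h^T\nabla^2\Phi(x)h)^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm.

\begin{fact}[\cite{be,chewi}]\label{fact:barrier}
The function $\Phi$ is a self-concordant barrier on $\interior D$ with parameter $d$. The maps $\nabla\Phi:\interior D\to\R^d$ and $\mu$ are inverse bijections, and $\nabla^2\Phi(\mu(\theta))=\Sigma(\theta)^{-1}$.
\end{fact}

The following consequences are standard \cite[Sections 4.1--4.2]{nesterov}. Let $x\in\interior D$ and $u=\|y-x\|_x$. If $u<1$, then $y\in\interior D$ and
\begin{gather}
(1-u)^2\nabla^2\Phi(x)\preceq\nabla^2\Phi(y)\preceq(1-u)^{-2}\nabla^2\Phi(x),\label{eq:hess}\\
\|\nabla\Phi(y)-\nabla\Phi(x)-\nabla^2\Phi(x)(y-x)\|_x^*\le u^2/(1-u).\label{eq:taylor}
\end{gather}
Without any restriction on $u$,
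\begin{gather}
\ip{\nabla\Phi(y)-\nabla\Phi(x)}{y-x}\ge u^2/(1+u)\qquad(y\in\interior D),\label{eq:mono}\\
\|\nabla\Phi(x)\|_x^*\le\sqrt d,\qquad \ip{\nabla\Phi(x)}{y-x}\le d\qquad(y\in D).\label{eq:param}
\end{gather}
We will combine \eqref{eq:mono} with the observation that $u^2/(1+u)\le cu$ and $0\le c\le1/2$ imply $u\le2c$.

\section{Convergence Analysis}

We measure the quality of a snapshot $x\in\X_\epsilon$ by
\[
\gap(x)=\ip{g(x)}{x-x^*}\ \ge\ f(x)-f(x^*)\ \ge\ 0 .
\]
This quantity controls both the objective error at $x$ and the average residual at $x^*$. Our goal is to maintain $\gap(\tilde x_k)\le\epsilon_k$. Fix an outer iteration, and write $D=D_k$, $\tau=\tau_k$ and $\Phi$ for the entropic barrier of $D$. All probabilities are conditional on the preceding steps of the algorithm.

\subsection{Sampled Region Properties}

\begin{lemma}[Sampled Region]\label{lem:region}
Suppose $\tilde x_k\in\X_\epsilon$ and $\gap(\tilde x_k)\le\epsilon_k$. Then $D$ contains a known ball of radius $r_{\rm in}=\epsilon/(16dG)$. With probability at least $1-2\delta$, we have $x^*\in D$ and
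\begin{equation}\label{eq:few}
\big|\{i:\ r_i(y)>3\tau\}\big|\le\frac N{SPq}\qquad\text{for every }y\in D .
\end{equation}
\end{lemma}

\begin{proof}
Each $r_i$ is $2G$-Lipschitz on $\X_\epsilon$ and vanishes at $\tilde x_k$. Put $\omega=\epsilon/(8G)$. On $(1-\omega)\tilde x_k+\omega\X_\epsilon$, every residual is at most $4G\omega=\epsilon/2\le\tau$. Since $\X_\epsilon\supset\B(0,1/(2d))$, this gives $\B((1-\omega)\tilde x_k,r_{\rm in})\subset D$.

Next,
\[
\frac1N\sum_ir_i(x^*)=f(x^*)-f(\tilde x_k)+\gap(\tilde x_k)\le\epsilon_k .
\]
Markov's inequality and a union bound over $R_k$ give $\Pr[x^*\notin D]\le n\epsilon_k/\tau=\delta$.

Choose an $\epsilon/(4G)$-net of $\X_\epsilon$, contained in $\X_\epsilon$, with at most $(12G/\epsilon)^d$ points. Call a net point $y'$ bad if more than $N/(SPq)$ indices satisfy $r_i(y')>2\tau$. For a given bad point, $R_k$ misses all these indices with probability at most $e^{-n/(SPq)}$. By the choice of $n$, with probability at least $1-\delta$ this happens for no bad point.

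On that event, suppose $y\in\X_\epsilon$ violates the inequality in \eqref{eq:few}. Residuals differ by at most $\epsilon/2\le\tau$ between $y$ and its nearest net point $y'$. Hence $y'$ is bad, and some $i\in R_k$ has $r_i(y')>2\tau$. It follows that $r_i(y)>\tau$, so $y\notin D$.
\end{proof}

The inner loop follows the path
\[
z(\beta)=\operatorname*{argmin}_{y\in\interior D}\ \{\beta f(y)+\Phi(y)\},\qquad\beta\ge0 .
\]
The minimizer exists and is unique because $\Phi$ is a strictly convex barrier. It satisfies
\begin{equation}\label{eq:opt}
-\nabla\Phi(z(\beta))\in\beta\,\partial f(z(\beta)).
\end{equation}
The barrier is built from only a few components. Nevertheless, it controls the speed of the path for the whole sum.

\begin{lemma}[Central Path]\label{lem:path}
Let $\beta>0$ and $z=z(\beta)$.
\begin{enumerate}
\item[(a)] If $\beta G\le1/2$, then $\|z-z(0)\|_{z(0)}\le2\beta G$.
\item[(b)] If $0\le\alpha\sqrt d\le1/2$, then $\|z((1+\alpha)\beta)-z\|_z\le2\alpha\sqrt d$.
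\item[(c)] Every $y\in D$ satisfies $\|y-z\|_z\le3d+2\beta G$. If $x^*\in D$, then $\|x^*-z\|_z\le3d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $D\subset\B(0,1)$, we have $\Sigma(0)\preceq I$, and so $\|h\|\le\|h\|_{z(0)}$. Let $u=\|z-z(0)\|_{z(0)}$. By \eqref{eq:mono}, \eqref{eq:opt} and $\nabla\Phi(z(0))=0$,
\[
\frac{u^2}{1+u}\le\ip{\nabla\Phi(z)}{z-z(0)}\le\beta Gu .
\]

(b) Let $z'=z((1+\alpha)\beta)$ and $u=\|z'-z\|_z$. Monotonicity of $\partial f$ and \eqref{eq:opt} give
\[
\ip{\nabla\Phi(z')-(1+\alpha)\nabla\Phi(z)}{z'-z}\le0.
\]
By \eqref{eq:mono} and \eqref{eq:param}, we obtain $u^2/(1+u)\le\alpha\ip{\nabla\Phi(z)}{z'-z}\le\alpha\sqrt d\,u$.

(c) Let $m=(y+z)/2$ and $u=\|m-z\|_z$. Since $m-z=y-m$, inequalities \eqref{eq:mono} and \eqref{eq:param} give
\[
u-1\le\frac{u^2}{1+u}\le d+\tfrac12\ip{\nabla\Phi(z)}{z-y}.
\]
As $d\ge2$, this implies $\|y-z\|_z\le3d+\ip{\nabla\Phi(z)}{z-y}$. By \eqref{eq:opt}, the last term is at most $\beta(f(y)-f(z))$. This is at most $2\beta G$, and it is nonpositive for $y=x^*$.
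\end{proof}

\subsection{Trust-Region Subproblem Properties}

Now fix an inner iteration. We drop the subscripts $k,s$ and write $\beta=\beta_s$, $\mu=\mu(\theta)$ and $\Sigma=\Sigma(\theta)$.

\begin{lemma}[Model Accuracy]\label{lem:model}
With probability at least $1-\delta/S$,
\begin{equation}\label{eq:moments}
\|x-\mu\|_\mu\le\rho^2,\qquad(1-\rho)\Sigma^{-1}\preceq H\preceq(1+\rho)\Sigma^{-1}.
\end{equation}
Whenever \eqref{eq:moments} holds, we have
\begin{equation}\label{eq:sandwich}
\{y:\|y-\mu\|_\mu\le3\rho\}\subset E\subset\{y:\|y-\mu\|_\mu\le5\rho\}\subset\interior D,
\end{equation}
and every $y\in E$ satisfies
\begin{equation}\label{eq:ell}
\|\ell(y)-\nabla\Phi(y)\|_\mu^*\le34\rho^2,\qquad\|\ell(y)\|_\mu^*\le\sqrt d+6\rho .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_1,\dots,Y_M$ be the samples after the change of variables $y\mapsto\Sigma^{-1/2}(y-\mu)$. Fact~\ref{fact:lc} gives $\E\|Y_j\|^4\le c_0d^2$. Therefore
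\[
\E\Big\|\frac1M\sum_jY_j\Big\|^2=\frac dM,\qquad
\E\Big\|\frac1M\sum_jY_jY_j^T-I\Big\|_F^2\le\frac{c_0d^2}M .
\]
By Markov's inequality, both norms are at most $\rho^2$ with probability at least $1-\delta/S$. The empirical covariance of the $Y_j$ is then within $\rho^2+\rho^4$ of $I$ in operator norm. This proves \eqref{eq:moments}.

The first two inclusions in \eqref{eq:sandwich} follow from $\sqrt{1+\rho}\,(3\rho+\rho^2)\le4\rho$ and $4\rho/\sqrt{1-\rho}+\rho^2\le5\rho$. The third holds because $5\rho<1$.

For $y\in E$, write
\[
\ell(y)-\nabla\Phi(y)=\big[\theta+\Sigma^{-1}(y-\mu)-\nabla\Phi(y)\big]+(H-\Sigma^{-1})(y-\mu)+H(\mu-x).
\]
By \eqref{eq:taylor} and \eqref{eq:moments}, the three terms have dual norms at most $26\rho^2$, $5\rho^2$ and $2\rho^2$. Finally, $\|\theta\|_\mu^*\le\sqrt d$ by \eqref{eq:param}, and $\|H(y-x)\|_\mu^*\le6\rho$.
\end{proof}

The next lemma is the accuracy-certificate argument of \cite{nor}. It holds for every outcome of the mini-batches.

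\begin{lemma}[Subproblem Certificate]\label{lem:cert}
If \eqref{eq:moments} holds, then at most $P$ evaluations of $\bar g$ in $E$ suffice to obtain \eqref{eq:cert}.
\end{lemma}

\begin{proof}
Run $P$ steps of the central-cut ellipsoid method, starting from $E$. If the current center lies in $E$, call it $y_t$, evaluate $V_t$, and keep the halfspace $\{w:\ip{V_t}{y_t-w}\ge0\}$. If $V_t=0$, putting all weight on $y_t$ already gives \eqref{eq:cert}. If the center lies outside $E$, keep a halfspace through it that contains $E$. Each step multiplies the volume by at most $e^{-1/(2(d+1))}$.

By \eqref{eq:est}, $\|\bar g(y_t)\|\le5G$. Together with \eqref{eq:sandwich} and \eqref{eq:ell}, this gives
\[
|\ip{V_t}{w-w'}|\le U:=10G\beta+d\qquad(w,w'\in E).
\]
Suppose some $w\in E$ has $\ip{V_t}{y_t-w}\ge\rho^3/2$ for all $t$. With $\omega=\rho^3/(2U)$, the set $(1-\omega)w+\omega E$ survives every cut. Hence $\omega^d\le e^{-P/(2(d+1))}$, contrary to the choice of $P$.

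Thus $\max_{w\in E}\min_t\ip{V_t}{y_t-w}\le\rho^3/2$. The minimax theorem gives weights satisfying \eqref{eq:cert}. Finding them needs no oracle calls.
\end{proof}

\subsection{Variance Reduction Properties}

The usual SVRG variance bound comes from Lipschitz continuity of the component gradients. Here it comes from convexity and screening.

\begin{lemma}[Screened Variance Bound]\label{lem:var}
Suppose \eqref{eq:moments} holds. With probability at least $1-\delta/S$ over the $q$ screening points,
\begin{equation}\label{eq:var}
\E_I\big[(\|\bar g(y)-g(y)\|_\mu^*)^2\big]\le\frac{3600\,\tau^2}b\qquad\text{for every }y\in E .
\end{equation}
Consequently, with probability at least $1-2\delta/S$, all evaluations made by the subproblem solver satisfy
\begin{equation}\label{eq:accurate}
\beta\,\|\bar g(y_t)-g(y_t)\|_\mu^*\le\rho^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $E^+=\{y:\|y-\mu\|_\mu\le1/10\}\subset D$. Suppose $r_i(y_0)>3\tau$ for some $y_0\in E^+$. The vector $w=g_i(y_0)-g_i(\tilde x_k)$ is a subgradient of $r_i$ at $y_0$. Hence $r_i(y)>3\tau$ at every $y\in D$ with $\ip w{y-y_0}\ge0$.

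If $w=0$, this set is all of $D$. Otherwise, for $y\sim\pi_\theta$, the variable $Z=\ip w{y-\mu}/\|w\|_\mu^*$ is log-concave with mean zero and variance one. Since $\ip w{y_0-\mu}\le\|w\|^*_\mu/10$, Fact~\ref{fact:lc} gives
\[
\pi_\theta\{r_i>3\tau\}\ge\Pr[Z\ge1/10]\ge\frac1e-\frac1{10}\ge\frac14 .
\]
In either case, index $i$ escapes the screening with probability at most $e^{-q/4}\le\delta/(NS)$. By a union bound, with probability at least $1-\delta/S$,
\[
0\le r_i\le3\tau\ \text{ on }E^+\qquad\text{for every }i\notin J .
\]

On this event, take $i\notin J$, $y\in E$ and $\|h\|_\mu\le1/20$. Then $y+h\in E^+$, so
\[
\ip{g_i(y)-g_i(\tilde x_k)}h\le r_i(y+h)-r_i(y)\le3\tau .
\]
Thus $\|g_i(y)-g_i(\tilde x_k)\|_\mu^*\le60\tau$. The estimator \eqref{eq:est} is unbiased, and its random part is an average of $b$ independent vectors with dual norm at most $60\tau$. Since this norm comes from an inner product, \eqref{eq:var} follows.

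Finally, $\beta\le60d^{3/2}/(\delta\epsilon_k)$ by the definition of $S_k$, so $\beta\tau\le60d^{3/2}n/\delta^2$. Each $y_t$ is chosen before its mini-batch is drawn. By Markov's inequality and the choice of $b$, each evaluation violates \eqref{eq:accurate} with probability at most $\delta/(SP)$. There are at most $P$ evaluations.
\end{proof}

\subsection{One-Step Tracking Properties}

We say that iteration $s$ is \emph{centered} if
\[
\|z(\beta_s)-\mu(\theta_{k,s})\|_{\mu(\theta_{k,s})}\le\rho .
\]
Iteration $0$ is centered by Lemma~\ref{lem:path}(a), because $\mu(0)=z(0)$ and $2\beta_0G=\rho$.

\begin{lemma}[One-Step Tracking]\label{lem:step}
Suppose iteration $s$ is centered and satisfies \eqref{eq:moments} and \eqref{eq:accurate}. Then iteration $s+1$ is centered. Moreover, the function $A$ in \eqref{eq:cert} satisfies $A(z(\beta_s))\ge-210\rho^3$.
\end{lemma}

\begin{proof}
Write $z=z(\beta_s)$. By \eqref{eq:sandwich}, $z\in E$ and $\|y_t-z\|_\mu\le6\rho$. Monotonicity of $\partial f$, \eqref{eq:opt} and \eqref{eq:hess} give
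\[
\ip{\beta g(y_t)+\nabla\Phi(y_t)}{y_t-z}
\ge\ip{\nabla\Phi(y_t)-\nabla\Phi(z)}{y_t-z}
\ge0.9\,\|y_t-z\|_\mu^2 .
\]
By \eqref{eq:ell} and \eqref{eq:accurate}, $\|V_t-\beta g(y_t)-\nabla\Phi(y_t)\|_\mu^*\le35\rho^2$. Therefore
\[
\rho^3\ge A(z)\ge0.9\sum_t\lambda_t\|y_t-z\|_\mu^2-210\rho^3 .
\]
This proves the second claim. It also shows that $\bar y=\sum_t\lambda_ty_t$ satisfies $\|\bar y-z\|_\mu\le16\rho^{3/2}$.

Let $\theta^+=\ell(\bar y)$ and $\mu^+=\mu(\theta^+)$. Then
\[
\|\theta^+-\nabla\Phi(z)\|_\mu^*
\le\|H(\bar y-z)\|_\mu^*+\|\ell(z)-\nabla\Phi(z)\|_\mu^*
\le17\rho^{3/2}.
\]
By \eqref{eq:hess}, the same vector has norm at most $18\rho^{3/2}$ in $\|\cdot\|_z^*$. Since $\nabla\Phi(\mu^+)=\theta^+$, inequality \eqref{eq:mono} yields
\[
\|\mu^+-z\|_z\le36\rho^{3/2}\le\rho/4 .
\]
Lemma~\ref{lem:path}(b) gives $\|z(\beta_{s+1})-z\|_z\le\rho/4$. Applying \eqref{eq:hess} once more, we obtain
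\[
\|z(\beta_{s+1})-\mu^+\|_{\mu^+}\le\frac{\rho/2}{1-\rho/4}\le\rho .\qedhere
\]
\end{proof}

\subsection{Expected Decrease Properties}

\begin{lemma}[Expected Snapshot Decrease]\label{lem:snap}
Suppose $x^*\in D$, and suppose the last inner iteration is centered and satisfies \eqref{eq:moments} and \eqref{eq:accurate}. Then
\[
\sum_t\lambda_t\gap(y_t)\le\delta\,\epsilon_{k+1}.
\]
In particular, $\gap(\tilde x_{k+1})\le\epsilon_{k+1}$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Write $\beta=\beta_{S_k}$ and $z=z(\beta)$. By \eqref{eq:cert} and \eqref{eq:sandwich}, the affine function $A$ is at most $\rho^3$ on $\{w:\|w-z\|_\mu\le2\rho\}$. By Lemma~\ref{lem:step}, $A(z)\ge-210\rho^3$. Hence
\[
\|\nabla A\|_\mu^*\le\frac{211\rho^3}{2\rho}\le1 .
\]
Lemma~\ref{lem:path}(c) and \eqref{eq:hess} give $\|x^*-z\|_\mu\le4d$. It follows that $A(x^*)\le5d$ and $\|y_t-x^*\|_\mu\le5d$.

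By \eqref{eq:ell} and \eqref{eq:accurate}, $\|V_t-\beta g(y_t)\|_\mu^*\le2\sqrt d$. Therefore
\[
\beta\sum_t\lambda_t\gap(y_t)\le A(x^*)+10d^{3/2}\le15d^{3/2}.
\]
Since $\beta\ge30d^{3/2}/(\delta\epsilon_k)$, the first claim follows. The second is Markov's inequality, as $\gap\ge0$ on $\X_\epsilon$.
\end{proof}

\begin{theorem}[Global Complexity]\label{thm:upper}
There is an absolute constant $C$ with the following property. Let Assumptions~\ref{ass:f} and~\ref{ass:o} hold, let $d\ge2$ and $0<\epsilon\le1/2$, and put $\Lambda=\log(Nd/\epsilon)$. Run Algorithm~\ref{alg} with the sampler of Fact~\ref{fact:sample}. With probability at least $0.9$, it returns a point satisfying $f(\tilde x_K)-\inf_\X f\le\epsilon$ after at most
\[
CN\log(d/\epsilon)+(d\Lambda)^C\quad\text{subgradient calls}
\]
and
\[
CN\sqrt d\,\Lambda^3+(d\Lambda)^C\quad\text{value calls}.
\]
\end{theorem}

\begin{proof}
\emph{Accuracy.} Initially $\gap(0)\le G=\epsilon_0$. Suppose $\gap(\tilde x_k)\le\epsilon_k$. The conclusions of Lemma~\ref{lem:region} fail with probability at most $2\delta$. By Lemmas~\ref{lem:model} and~\ref{lem:var}, the probability that some inner iteration violates \eqref{eq:moments} or \eqref{eq:accurate} is at most $3\delta$. If none of these failures occurs, every inner iteration is centered by Lemma~\ref{lem:step}. Lemma~\ref{lem:snap} then gives $\gap(\tilde x_{k+1})\le\epsilon_{k+1}$, except with probability $\delta$.

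With exact samples, all outer iterations therefore succeed with probability at least $1-6K\delta=0.94$. On this event $f(\tilde x_K)-f(x^*)\le\epsilon_K\le\epsilon/2$, and \eqref{eq:shrink} gives the required accuracy.

\emph{Sampling.} At most $KS(M+q)$ points are drawn. Use Fact~\ref{fact:sample} with $\xi=1/(100KS(M+q))$. Coupling the draws one at a time makes the actual run agree with the exact run with probability at least $0.99$. It remains to bound the cost when the runs agree and succeed, an event of probability at least $0.93$.

Consider a centered iteration, and let $z=z(\beta)$ and $w=\theta-\nabla\Phi(z)$. By \eqref{eq:hess} and \eqref{eq:taylor}, $\|w\|_z^*\le1$. Let $y_+$ and $y_-$ be the endpoints of a diameter, in direction $w$, of the ball from Lemma~\ref{lem:region}. Lemma~\ref{lem:path}(c) gives
\[
2r_{\rm in}\|w\|=\ip w{y_+-y_-}\le2(3d+2\beta G).
\]
Also $\|\nabla\Phi(z)\|\le\beta G$ by \eqref{eq:opt}. Hence $\log((2+\|\theta\|)/r_{\rm in})=O(\Lambda)$. A membership test for $D_k$ takes at most $n$ value calls, so all sampling takes $(d\Lambda)^{O(1)}$ value calls.

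\emph{Other calls.} Snapshots and screening take at most $KN(1+Sq)=O(N\sqrt d\,\Lambda^3)$ value calls. By \eqref{eq:few}, every flagged set has size at most $N/(SP)$. The number of subgradient calls is therefore at most
\[
K\Big(N+SP\Big(\frac N{SP}+b\Big)\Big)=2KN+KSPb .
\]
Since $K=O(\log(d/\epsilon))$ and $KSPb\le(d\Lambda)^{O(1)}$, the proof is complete.
\end{proof}

Stopping the algorithm when either budget is exhausted makes the bounds hold on every run. Independent repetitions, compared by one pass each, reduce the failure probability geometrically.

\begin{corollary}[Sums of Submodular Functions]
Let $d\ge2$ and $U\ge1$. Let $F_1,\dots,F_N$ be integer-valued submodular functions on subsets of $[d]$, with $|F_i|\le U$. With probability at least $0.9$, an exact minimizer of $\sum_iF_i$ can be found with
\[
O\big(Nd^{3/2}\log^3(2NdU)\big)+\big(d\log(2NdU)\big)^{O(1)}
\]
evaluations of individual functions $F_i$.
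\end{corollary}

\begin{proof}
The Lov\'asz extension $\widehat F_i(x)=\int_0^1F_i(\{j:x_j>t\})\,dt$ is convex on $[0,1]^d$. Its value and a subgradient take $d+1$ evaluations, and $\min\sum_i\widehat F_i=\min\sum_iF_i$ \cite{lovasz}. Apply Theorem~\ref{thm:upper} to $f_i=\widehat F_i/(2U)$ with $\epsilon=1/(4NU)$. At the output, $\sum_i\widehat F_i$ is within $1/2$ of its minimum. By integrality, one of the at most $d+1$ threshold sets of the output is optimal. Comparing them takes at most $N(d+1)$ evaluations.
\end{proof}

For comparison, the cutting-plane method of \cite{lsw} applied to this sum takes $\widetilde O(Nd^2)$ evaluations.

\section{Lower Bound Analysis}

We now show that the factor $\sqrt d$ is necessary. Throughout this section, $d\ge2$ and $d\ge10^4\log(Nd)$. Set
\[
\gamma=8\sqrt{\frac{\log(Nd)}d},\qquad
T=\Big\lfloor\frac1{12\gamma}\Big\rfloor,\qquad
a=\frac1{\sqrt T},\qquad
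\sigma=\frac{\gamma a}4 .
\]
Then $\gamma\le1/12$, $T\ge1$, and $\frac1{192}\sqrt{d/\log(Nd)}\le T\le\sqrt d/96$.

\subsection{Hard Instance Properties}

Let $v_1,\dots,v_T$ be orthonormal vectors and let $i_1,\dots,i_T\in[N]$. Write $\xi_j(x)=\ip{v_j}x$ for $j\ge1$, and $\xi_0(x)=a$. For $0\le t\le T$, define
\begin{align*}
w_t(x)&=\max\big\{\ip ux+au_0:\ \|u\|^2+u_0^2\le1,\ \ |\ip u{v_j}|\le\gamma\text{ for }1\le j\le t\big\},\\
W_t(x)&=\max\{w_t(x)-2a,\,0\}.
\end{align*}
The function $W_T$ is the wall. The links and the components are
\begin{align*}
c_j(x)&=\tfrac12\big(\xi_{j-1}(x)-\xi_j(x)\big)-2\gamma a\qquad(1\le j\le T),\\
\phi_i(x)&=\max\big(\{W_T(x)\}\cup\{c_j(x):\ i_j=i\}\big).
\end{align*}
Each $\phi_i$ is nonnegative, convex and $1$-Lipschitz on $\R^d$. Put $\phi=\frac1N\sum_i\phi_i$.

For $t<T$, define the truncated components
\[
\phi_i^{(t)}(x)=\max\big(\{W_t(x)\}\cup\{c_j(x):\ i_j=i,\ j\le t+1\}\big).
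\]
Let $\Pi_t$ be the orthogonal projection onto $\{v_1,\dots,v_t\}^\perp$. Call $x$ \emph{$t$-generic} if $|\xi_j(x)|\le\frac\gamma2\|\Pi_tx\|$ for all $j>t$.

\begin{lemma}[Hiding and Suboptimality]\label{lem:hide}
The minimum of $\phi$ over $\B(0,1)$ is zero. If $t<T$ and $x$ is $t$-generic, then
\[
\phi_i=\phi_i^{(t)}\ \text{ on }\B(x,\sigma)\text{ for every }i,\qquad\text{and}\qquad\phi(x)\ge\frac1{6NT^{3/2}} .
\]
\end{lemma}

\begin{proof}
The unit vector $x^\circ=a\sum_jv_j$ satisfies $w_T(x^\circ)\le\gamma Ta+a\le2a$ and $c_j(x^\circ)<0$ for all $j$. Hence $\phi(x^\circ)=0$.

Let $x$ be $t$-generic, let $y\in\B(x,\sigma)$, and put $h=(\|\Pi_ty\|^2+a^2)^{1/2}$. For $j>t$,
\begin{equation}\label{eq:generic}
|\xi_j(y)|\le\frac\gamma2\big(\|\Pi_ty\|+\sigma\big)+\sigma\le\frac\gamma2\big(\|\Pi_ty\|+a\big)\le\gamma h .
\end{equation}
Taking $(u,u_0)=(\Pi_ty,a)/h$ shows that $w_t(y)\ge h$.

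The linear constraints defining $w_t$ involve only the component $u'$ of $u$ in the span of $v_1,\dots,v_t$. By the Cauchy--Schwarz inequality, a maximizer for $w_t(y)$ therefore has the form
\[
(u,u_0)=(u',0)+\sqrt{1-\|u'\|^2}\ \frac{(\Pi_ty,a)}h .
\]
By \eqref{eq:generic}, this maximizer also satisfies $|\ip u{v_j}|\le\gamma$ for $j>t$. Hence $w_T(y)=w_t(y)\ge h$.

For $j\ge t+2$, inequality \eqref{eq:generic} gives
\[
c_j(y)\le\gamma(h-2a)\le W_T(y).
\]
These links can thus be omitted from the maximum, which proves $\phi_i(y)=\phi_i^{(t)}(y)$.

Finally, take $y=x$. We have $\xi_T(x)\le\gamma h\le\gamma(W_T(x)+2a)$. Since $\gamma T\le1/12$,
\[
\sum_{j=1}^Tc_j(x)=\frac{a-\xi_T(x)}2-2\gamma Ta\ge\frac a4-\frac{W_T(x)}2 .
\]
So either $W_T(x)\ge a/6$, or some link has $c_j(x)\ge a/(6T)$. All components are nonnegative, so in both cases $\phi(x)\ge a/(6NT)$.
\end{proof}

\subsection{Oracle Complexity}

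\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d\ge2$, $d\ge10^4\log(Nd)$ and $\X=\B(0,1)$. Consider a randomized algorithm that makes at most
\[
Q=\frac N{4000}\sqrt{\frac d{\log(Nd)}}
\]
calls. Each call adaptively chooses $(i,x)\in[N]\times\R^d$ and receives the value and all derivatives of $f_i$ at $x$. There are $C^\infty$, strongly convex functions $f_1,\dots,f_N$ on $\R^d$, satisfying Assumption~\ref{ass:f}, for which the output $\hat x\in\X$ obeys
\[
\Pr\Big[f(\hat x)-\min_\X f\le\frac1{Nd}\Big]\le\frac13 .
\]
\end{theorem}

\begin{proof}
Draw $(v_1,\dots,v_T)$ uniformly among orthonormal tuples. Independently, draw $i_1,\dots,i_T$ independently and uniformly from $[N]$. Let $\psi$ be a fixed $C^\infty$ probability density supported in $\B(0,\min\{\sigma,1/(Nd)\})$, and define
\[
f_i(x)=\frac14\Big((\phi_i*\psi)(x)+\frac{\|x\|^2}{Nd}\Big).
\]
These functions are smooth and strongly convex, and they vary by at most $3/4$ on $\X$. The reply to a call $(i,x)$ is determined by the restriction of $\phi_i$ to $\B(x,\sigma)$. We may therefore give the algorithm that restriction.

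On $\X$ we have $|4f-\phi|\le2/(Nd)$, and $6T^{3/2}\le d/1000$. By Lemma~\ref{lem:hide}, an output that is $t$-generic for some $t<T$ has error greater than $1/(Nd)$.

\emph{A simulated run.} The simulation starts in stage $0$. In stage $t<T$, it answers a call $(i,x)$ with the restriction of $\phi_i^{(t)}$ to $\B(x,\sigma)$. If $i=i_{t+1}$, it then moves to stage $t+1$. It stops if it reaches stage $T$.

Suppose that stage $T$ is not reached, and that every query point and the output are generic for the stage in which they are chosen. By Lemma~\ref{lem:hide} and induction on the calls, the true run coincides with the simulated run, and the algorithm fails. We bound the probabilities of the two exceptions in the simulated run.

\emph{Nongeneric points.} A reply in stage $t$ involves $v_{t+1}$ only if it ends that stage, and it involves no later vector. Fix the random seed and all the indices $i_j$. The event that the $l$th point is chosen in stage $t$, and the point itself on that event, are then determined by $v_1,\dots,v_t$.

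Given these vectors, each $v_j$ with $j>t$ is uniform on the unit sphere of a subspace of dimension $d-t\ge d/2$. The spherical cap bound gives
\[
\Pr\Big[|\xi_j(x)|>\frac\gamma2\|\Pi_tx\|\ \Big|\ v_1,\dots,v_t\Big]\le2e^{-d\gamma^2/16}=2(Nd)^{-4}.
\]
There are at most $(Q+1)T\le Nd$ pairs $(l,j)$. Hence a nongeneric point occurs with probability at most $2(Nd)^{-3}\le1/12$.

\emph{Reaching stage $T$.} Call a stage short if it is completed within $N/8$ calls. Fix the seed, all the vectors, and $i_1,\dots,i_t$. These determine the run up to the start of stage $t$. They also determine the sequence of indices queried in that stage until $i_{t+1}$ is hit. Since $i_{t+1}$ is still uniform, stage $t$ is short with probability at most $1/8$.

The expected number of short stages is therefore at most $T/8$. Since $Q\le NT/16$, completing all $T$ stages requires at least $T/2$ short ones. By Markov's inequality, this has probability at most $1/4$.

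The success probability, averaged over the random instance, is at most $1/12+1/4=1/3$. Some fixed instance satisfies the same bound.
\end{proof}

\begin{corollary}[Optimal Number of Passes]
Let $C$ be the constant of Theorem~\ref{thm:upper}. Suppose $d\ge2$, $d\ge10^4\log(Nd)$, $\epsilon\le1/(Nd)$ and $N\ge(d\Lambda)^C$. Under Assumptions~\ref{ass:f} and~\ref{ass:o}, the least worst-case number of calls that finds an $\epsilon$-minimizer with probability $0.9$ is
\[
\Omega\big(N\sqrt{d/\Lambda}\big)\qquad\text{and}\qquad O\big(N\sqrt d\,\Lambda^3\big).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives the first bound. Theorem~\ref{thm:upper} gives the second, because each of its additive terms is at most $N$.
\end{proof}

The hypotheses hold, for example, for all large $d$ when $N=d^p$ with a fixed integer $p>C$ and $\epsilon=1/(Nd)$.

\begin{thebibliography}{99}\small

\bibitem{ah} J.~Abernethy and E.~Hazan. Faster convex optimization: Simulated annealing with an efficient universal barrier. \emph{ICML}, 2016.

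\bibitem{katyusha} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{Journal of Machine Learning Research}, 2018.

\bibitem{bdk} R.~Badenbroek and E.~de Klerk. Complexity analysis of a sampling-based interior point method for convex optimization. \emph{Mathematics of Operations Research}, 2022.

\bibitem{be} S.~Bubeck and R.~Eldan. The entropic barrier: A simple and optimal universal self-concordant barrier. \emph{COLT}, 2015.

\bibitem{wall} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.

\bibitem{ball} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. \emph{COLT}, 2021.

\bibitem{chewi} S.~Chewi. The entropic barrier is $n$-self-concordant. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2023.

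\bibitem{clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 1995.

\bibitem{dong} S.~Dong, H.~Jiang, Y.~T. Lee, S.~Padmanabhan, and G.~Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. \emph{NeurIPS}, 2022.

\bibitem{fzl} Y.~Fang, X.~Zheng, and J.~Lavaei. TRSVR: An adaptive stochastic trust-region method with variance reduction. arXiv:2601.14647, 2026.

\bibitem{ghadiri} M.~Ghadiri, Y.~T. Lee, S.~Padmanabhan, W.~Swartworth, D.~P. Woodruff, and G.~Ye. Improving the bit complexity of communication for distributed convex optimization. \emph{STOC}, 2024.

\bibitem{jlls} A.~Jambulapati, J.~R. Lee, Y.~P. Liu, and A.~Sidford. Sparsifying sums of norms. \emph{FOCS}, 2023.

\bibitem{jz} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}, 2013.

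\bibitem{kv} A.~T. Kalai and S.~Vempala. Simulated annealing for convex optimization. \emph{Mathematics of Operations Research}, 2006.

\bibitem{ls} Y.~T. Lee and A.~Sidford. Path finding methods for linear programming: Solving linear programs in $\widetilde O(\sqrt{\mathrm{rank}})$ iterations and faster algorithms for maximum flow. \emph{FOCS}, 2014.

\bibitem{lsw} Y.~T. Lee, A.~Sidford, and S.~C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. \emph{FOCS}, 2015.

\bibitem{lovasz} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, Springer, 1983.

\bibitem{lv06} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. \emph{FOCS}, 2006.

\bibitem{lv07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 2007.

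\bibitem{nor} A.~Nemirovski, S.~Onn, and U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Mathematics of Operations Research}, 2010.

\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{peng} Y.~Peng, Z.~Tang, and W.~Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

\bibitem{tkc} Q.~Tran-Dinh, A.~Kyrillidis, and V.~Cevher. An inexact proximal path-following algorithm for constrained convex minimization. \emph{SIAM Journal on Optimization}, 2014.

\bibitem{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.

\bibitem{zheng} X.~Zheng. Trust-region stochastic optimization with variance reduction technique. arXiv preprint, December 2024.

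\end{thebibliography}

\end{document}
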